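\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,bm,bbold,amsthm,enumerate}

\title{A Tropical Maximization Problem with Rank Weights: A Complete Solution and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lx}{\underline{\bm{x}}}
\newcommand{\ux}{\overline{\bm{x}}}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Krivulin describes all maximizers of $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over an idempotent semifield when $\bm{A}$ has no zero entries. This function divides the largest component of one linear image of $\bm{x}$ by the smallest component of another. We solve the problem in which all ranked components of any number of images carry arbitrary nonnegative integer weights, the matrices may have zero entries, and precedence and boundary constraints may be imposed. The maximum and a description of all solutions are found in $N^{O(\kappa+1)}$ operations, where $N$ counts the rows and unknowns, and $\kappa$ is an explicit function of the weights, called their width. Krivulin's problem has width one. Conversely, every system of weights of width at least $53k^{2}$ encodes the $k$-clique problem. Thus bounded width gives polynomial time, and width tending to infinity excludes it unless $\mathrm{FPT}=\mathrm{W}[1]$. The results are applied to project scheduling.

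\medskip
\textbf{Key-Words:} tropical optimization, idempotent semifield, span seminorm, ordered weighted average, complexity dichotomy, project scheduling.

\medskip
\textbf{MSC (2020):} 90C24, 15A80, 68Q17, 90B35
\end{abstract}

\section{Introduction}

Tropical optimization studies extremal problems over semifields with idempotent addition. Many of these problems come from scheduling, where precedence relations become linear constraints. For some objective functions the whole solution set has a short description, and it is natural to ask how far this extends.

A basic example is the span seminorm, the difference between the largest and smallest components of a vector. Butkovi\v{c} and Tam \cite{BT} optimized it over the image of a max-plus matrix. Krivulin \cite[Theorem~3]{K16} solved the more general problem
\begin{equation}\label{P-old}
\text{maximize}\quad\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
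\end{equation}
Assuming that $\bm{A},\bm{p},\bm{q}$ have no zero entries and $\bm{B}$ has no zero columns, he proved that the maximum is $\bm{q}^{-}\bm{B}\bm{A}^{-}\bm{p}$ and found all maximizers. A vector form of the solution and further scheduling constraints appear in \cite{K17}, a shorter proof in \cite{KS}, and a recent application in \cite{K26}. Related linear-fractional and pseudoquadratic problems with two-sided constraints are solved through mean payoff games in \cite{GKS,PSW}. In all these works the objective depends only on extreme components.

Weighted sums of ranked components are known as ordered weighted averages \cite{Yager}. Their optimization over ordinary polytopes can be NP-hard \cite{BGKZ}, and parameterized hardness is known for piecewise linear functions given by neural networks \cite{FGHS}. These results do not tell which weights make the tropical problem tractable.

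In this paper we extend \eqref{P-old} to arbitrary rank weights and answer that question. We attach to the weights a number $\kappa$, their width. Theorem~\ref{T-main} describes all solutions by means of $N^{O(\kappa+1)}$ families with at most $\kappa$ parameters each, however many unknowns there are. Theorem~\ref{T-hard} is a converse that holds for each individual system of weights. The width depends on the magnitudes of the weights as well as on their positions, and it can be bounded when the number of nonzero weights is not.

Section~\ref{S-Me} presents the motivating problems, and Section~\ref{S-Pr} collects preliminary results. Section~\ref{S-Op} contains the main theorem, its converse, particular cases and extensions. Section~\ref{S-Ap} returns to scheduling.

\section{Motivating examples}\label{S-Me}

We use the project model of \cite{K16}, with time windows added. Activity $i=1,\ldots,n$ starts at time $x_{i}$ and finishes at time $y_{i}$, where
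\begin{equation}\label{E-project}
y_{i}=\max_{j}(a_{ij}+x_{j}),\qquad
\max_{j}(c_{ij}+x_{j})\leq x_{i},\qquad
g_{i}\leq x_{i}\leq h_{i}.
\end{equation}
An absent time lag is set to $-\infty$. Write the finish times in the order $y_{[1]}\geq\cdots\geq y_{[n]}$.

When a resource is scarce, one wants the finish times to be spread out. The span $y_{[1]}-y_{[n]}$ is a weak measure of this, since it can be large when all activities but one finish together. Criteria that take more activities into account are
\begin{equation}\label{E-criteria}
y_{[j]}-y_{[n+1-j]},\qquad
\sum_{i=1}^{j}(y_{[i]}-y_{[n+1-i]}),\qquad
\sum_{i<i'}|y_{i}-y_{i'}|.
\end{equation}
If the lags $a_{ij}$ follow one of $R$ scenarios, one may also wish to maximize the expected span. Each of these criteria is a difference of weighted sums of ranked components.

\section{Preliminary definitions and results}\label{S-Pr}

\subsection{Idempotent semifield}

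Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative, linearly ordered idempotent semifield with more than two elements. Thus its nonzero elements form a linearly ordered abelian group, $\mathbb{0}$ is its least element, and $\oplus$ is the maximum. The sign $\otimes$ is omitted. The main example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$.

An operation means a comparison, product or integer power in $\mathbb{X}$, or an arithmetic operation on integers. For rational data in $\mathbb{R}_{\max,+}$, all numbers computed below have polynomial bit length.

\subsection{Matrix algebra}

Matrix operations follow the usual rules with $\oplus$ and $\otimes$. A vector is regular if it has no zero components, and a matrix is row regular if it has no zero rows. If $\bm{A}=(a_{ij})$ has no zero entries, $\bm{A}^{-}$ is the matrix with entries $a_{ji}^{-1}$. The same notation applies to regular vectors.

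For a regular vector $\bm{y}$ with ranked components $y_{[1]}\geq\cdots\geq y_{[l]}$ and nonnegative integers $u=(u_{1},\ldots,u_{l})$, put
$$
\|\bm{y}\|_{u}=y_{[1]}^{u_{1}}\cdots y_{[l]}^{u_{l}}.
$$
We call $u_{i}$ the weight of position $i$. Each $y_{[i]}$ is isotone in $\bm{y}$, and hence so is $\|\bm{y}\|_{u}$. In $\mathbb{R}_{\max,+}$ this function is $\sum_{i}u_{i}y_{[i]}$, and rational weights reduce to integer ones by scaling.

\subsection{Linear inequalities}

For regular $\bm{y}$ and $\bm{h}$, solving for each $x_{j}$ gives
\begin{equation}\label{E-res}
\bm{A}\bm{x}\leq\bm{y},\quad\bm{x}\leq\bm{h}
\qquad\Longleftrightarrow\qquad
\bm{x}\leq(\bm{y}^{-}\bm{A}\oplus\bm{h}^{-})^{-}.
\end{equation}
For $\bm{C}\in\mathbb{X}^{n\times n}$, let $\mathrm{Tr}(\bm{C})=\bigoplus_{i=1}^{n}\mathrm{tr}\,\bm{C}^{i}$ and $\bm{C}^{\ast}=\bigoplus_{i=0}^{n-1}\bm{C}^{i}$.

\begin{lemma}[{\cite[Theorem~3]{K17}}]\label{L-star}
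The inequality $\bm{C}\bm{x}\leq\bm{x}$ has regular solutions if and only if $\mathrm{Tr}(\bm{C})\leq\mathbb{1}$. They are then the vectors $\bm{C}^{\ast}\bm{z}$ with $\bm{z}$ regular.
\end{lemma}

\subsection{Piecewise monomial functions}

We need a variant of the type decomposition of Develin and Sturmfels \cite{DS} that is valid over $\mathbb{X}$. Let $\Gamma$ be a finite set of nonzero scalars containing $\mathbb{1}$. A \emph{point} is a vector $\bm{\xi}=(\xi_{0},\ldots,\xi_{d})$ in which $\xi_{0}=\mathbb{1}$ and every other coordinate lies in a prescribed closed interval with ends in $\Gamma$. A \emph{term} is an expression $\gamma\xi_{p}$ with $\gamma\in\Gamma$.

A \emph{pattern} is a total preorder on the terms. Its \emph{cell} is the set of points that satisfy all its weak inequalities. Each point has its own pattern, given by the values of the terms. Join indices $p$ and $q$ when a pattern ties a term in $\xi_{p}$ with a term in $\xi_{q}$, and call the connected components \emph{classes}. A monomial $\beta\xi_{1}^{\nu_{1}}\cdots\xi_{d}^{\nu_{d}}$, with $\beta\neq\mathbb{0}$ and integer exponents, is \emph{balanced} if its exponents sum to zero over each class not containing $0$.

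\begin{lemma}\label{L-cells}
The following statements hold.
\begin{enumerate}
\item A balanced monomial is constant on the cell. If $\bm{\xi}$ maximizes a monomial over the cell of its own pattern, then the monomial is balanced.
\item A function that agrees with a monomial on each cell attains its maximum.
\item In $(|\Gamma|+d+1)^{O(d+1)}$ operations one can build a list of patterns, each with a point of its cell, that includes the pattern of every point.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell, the ratios of coordinates within a class are fixed, so a balanced monomial is constant.

Take a point $\bm{\xi}$ and a class $K$ of its pattern with $0\notin K$. Multiply the coordinates in $K$ by a common scalar $\tau$. This keeps all ties. None of these coordinates is at an end of its interval, since it would then be tied with a term in $\xi_{0}$. Hence the new point lies in the cell exactly when $\tau_{-}\leq\tau\leq\tau_{+}$, for some nonzero $\tau_{-}<\mathbb{1}<\tau_{+}$. At either end, $K$ merges with another class. A monomial is multiplied by $\tau^{\nu}$, where $\nu$ is the sum of its exponents over $K$. At a maximizer this forces $\nu=0$, which proves the first statement.

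In any case, one of the two ends does not decrease the monomial. By repeating the step, we reach a point $\bm{\zeta}$ of the original cell that has a single class and no smaller value. Call a point with a single class a vertex. A vertex is determined by a tree on $\{0,\ldots,d\}$ whose edges are labelled by ratios of elements of $\Gamma$. So there are at most $((d+1)|\Gamma|^{2})^{d}$ vertices, and the second statement follows.

Finally, let $\pi(p)$ be the number of $q$ with $\xi_{q}\zeta_{q}^{-1}<\xi_{p}\zeta_{p}^{-1}$. Terms that differ at $\bm{\zeta}$ compare in the same way at $\bm{\xi}$, because $\bm{\zeta}$ satisfies every weak inequality between terms that holds at $\bm{\xi}$. Terms $\gamma\xi_{p}$ and $\gamma'\xi_{q}$ that agree at $\bm{\zeta}$ compare at $\bm{\xi}$ as $\pi(p)$ and $\pi(q)$ do. Thus the pattern of $\bm{\xi}$ is the lexicographic order of the pairs $(\gamma\zeta_{p},\pi(p))$. It suffices to list these orders for all vertices $\bm{\zeta}$ and all maps $\pi$ of $\{0,\ldots,d\}$ to itself. The cell of each contains its $\bm{\zeta}$.
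\end{proof}

\section{Optimization problem}\label{S-Op}

Let $(\bm{B}_{t})$ and $(\bm{A}_{t})$ be two finite nonempty families of row regular matrices with $n$ columns. Let $u_{t}=(u_{ti})$ and $v_{t}=(v_{ti})$ be weight vectors of matching lengths, and put
$$
F(\bm{x})=\bigotimes_{t}\|\bm{B}_{t}\bm{x}\|_{u_{t}},\qquad
G(\bm{x})=\bigotimes_{t}\|\bm{A}_{t}\bm{x}\|_{v_{t}}.
$$
Given regular vectors $\bm{g}\leq\bm{h}$, we consider the problem
\begin{equation}\label{P-main}
\begin{aligned}
&\text{maximize}&&f(\bm{x})=F(\bm{x})G(\bm{x})^{-1},\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\end{equation}
Section~\ref{S-ext} shows how to drop the bounds and add precedence constraints. The objective of \eqref{P-old} corresponds to $u=(1,0,\ldots,0)$ and $v=(0,\ldots,0,1)$, after $\bm{p}$ and $\bm{q}$ are absorbed into the matrices and zero rows of $\bm{B}$ are deleted.

The vectors $u_{t}$ and $v_{t}$ form the \emph{weight system}. Let $m$ be the total number of their entries, and let $N=m+n$. We define three quantities that depend only on the weight system.

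\begin{itemize}
\item Let $\delta_{t}$ be the last position of positive weight in $u_{t}$, or $0$ if there is none. Put $\delta=\sum_{t}\delta_{t}$.
\item A \emph{cut} $r=(r_{t})$ removes the first $r_{t}\geq0$ positions of each $u_{t}$. It has size $|r|=\sum_{t}r_{t}$ and leaves the weight $T(r)=\sum_{t}\sum_{i>r_{t}}u_{ti}$. Let $\sigma(r)$ be the largest number of positive entries $v_{ti}$ whose sum is at most $T(r)$. Put $\lambda=\min_{r}(|r|+\sigma(r))$.
\item A \emph{run} is a maximal string of consecutive zeros in some $v_{t}$. Put $\Omega=\prod\binom{z+d}{z}$, where the product is over all runs, $z$ is the length of the run, and $d$ is the number of entries that follow it in $v_{t}$.
\end{itemize}
The \emph{width} of the weight system is
$$
\kappa=\min\{\delta,\ \lambda+\log_{m}\Omega\}.
$$
All three quantities are computable in polynomial time. For $\lambda$, one minimizes $T(r)$ for each value of $|r|$ by dynamic programming over $t$.

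\subsection{The main result}

The solutions are described by two kinds of vectors with few parameters. For $J\subseteq\{1,\ldots,n\}$, a \emph{lower vector} on $J$ is a feasible vector $\lx$ with $\underline{x}_{j}=g_{j}$ for all $j\notin J$.

To define the second kind, fix a cut $r$ that attains $\lambda$, and stack the matrices $\bm{A}_{t}$ into one matrix $\bm{A}$. An \emph{upper vector} is any vector $\ux$ obtained as follows.
\begin{enumerate}
\item Take a lower vector $\lx$ with $|J|\leq|r|$ and a set $S$ of at most $\sigma(r)$ rows of $\bm{A}$. For $s\in S$, choose $\underline{y}_{s}$ between $(\bm{A}\bm{g})_{s}$ and $(\bm{A}\bm{h})_{s}$. For $s\notin S$, put $\underline{y}_{s}=(\bm{A}\lx)_{s}$.
\item Sort the rows of each $\bm{A}_{t}$ by decreasing $\underline{y}_{s}$. Break ties by putting rows outside $S$ first, and then by row number.
\item Place the rows in the positions of $v_{t}$, from first to last. A position of positive weight takes the first unplaced row. A run of length $z$ takes any set of $z$ unplaced rows. There are $\Omega$ such \emph{placements} in all.
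\item For each row $s$, find the last position of positive weight in $v_{t}$ at or before the position of $s$. If it holds row $s'$, put $\overline{y}_{s}=\underline{y}_{s'}$. If there is no such position, put $\overline{y}_{s}=(\bm{A}\bm{h})_{s}$. Set
$$
\ux=(\overline{\bm{y}}^{-}\bm{A}\oplus\bm{h}^{-})^{-}.
$$
\end{enumerate}

\begin{theorem}\label{T-main}
The maximum $\Delta$ in problem \eqref{P-main} exists. For a feasible vector $\bm{x}$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item $f(\bm{x})=\Delta$;
\item $\bm{x}\geq\lx$ and $G(\bm{x})=G(\lx)$ for a lower vector $\lx$ with $|J|\leq\delta$ and $f(\lx)=\Delta$;
\item $\bm{x}\leq\ux$ and $F(\bm{x})=F(\ux)$ for an upper vector $\ux$ with $f(\ux)=\Delta$.
\end{enumerate}
In $N^{O(\kappa+1)}$ operations one can find $\Delta$ and a list of families of solutions that contains either all the vectors $\lx$ in (b) or all the vectors $\ux$ in (c). Each family has the form
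\begin{equation}\label{E-family}
x_{j}=\gamma_{j}\xi_{p(j)}\quad(j=1,\ldots,n),\qquad
\bm{D}\bm{\xi}\leq\bm{\xi},\qquad\xi_{0}=\mathbb{1},
\end{equation}
with at most $\kappa$ parameters besides $\xi_{0}$.
\end{theorem}

The equalities in (b) and (c) are threshold conditions. In (b), at most $i-1$ components of $\bm{A}_{t}\bm{x}$ may exceed $(\bm{A}_{t}\lx)_{[i]}$ whenever $v_{ti}>0$. In (c), at least $i$ components of $\bm{B}_{t}\bm{x}$ must reach $(\bm{B}_{t}\ux)_{[i]}$ whenever $u_{ti}>0$. Lemma~\ref{L-star} puts \eqref{E-family} in parametric form.

\begin{proof}
We first prove the equivalences and then construct the list. The maximum exists by Lemma~\ref{L-cells}, applied to the variables $x_{j}$ with $\Gamma$ consisting of $\mathbb{1}$ and the nonzero data. Since $F$ and $G$ are isotone, each of (b) and (c) implies (a).

Let $\bm{x}$ be a solution and $r$ any cut. For each $t$, take $r_{t}$ rows that give the largest components of $\bm{B}_{t}\bm{x}$. In each of these rows, select a column at which the maximum defining the component is attained. Let $J$ be the set of selected columns, so that $|J|\leq|r|$, and let $\lx$ be the lower vector that agrees with $\bm{x}$ on $J$. Then
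\begin{equation}\label{E-top}
\lx\leq\bm{x},\qquad(\bm{B}_{t}\lx)_{[i]}=(\bm{B}_{t}\bm{x})_{[i]}\quad\text{for } i\leq r_{t}.
\end{equation}

\emph{Proof of (b).} Take $r_{t}=\delta_{t}$. Then $F(\lx)=F(\bm{x})$ and $G(\lx)\leq G(\bm{x})$. Optimality of $\bm{x}$ forces equality.

\emph{Proof of (c).} Take the fixed cut that attains $\lambda$, and put $\bm{y}=\bm{A}\bm{x}$. Call row $s$ \emph{loose} if $y_{s}>(\bm{A}\lx)_{s}$. Assign the rows of each $\bm{A}_{t}$ to positions by decreasing $y_{s}$. Break ties by putting loose rows last, and then by row number. Let $S$ be the set of loose rows in positions of positive weight, and let $V$ be the total weight of these positions.

We claim that $V\leq T(r)$. We may assume that $S$ is nonempty. Let $\tau$ be the largest of the ratios $(\bm{A}\lx)_{s}y_{s}^{-1}$ for loose $s$ and the ratios $y_{s'}y_{s}^{-1}$ with $y_{s'}<y_{s}$. Then $\mathbb{0}<\tau<\mathbb{1}$, and the vector $\bm{x}'=\lx\oplus\tau\bm{x}$ is feasible.

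The component $(\bm{A}\bm{x}')_{s}$ equals $\tau y_{s}$ if $s$ is loose, and $y_{s}$ otherwise. By the choice of $\tau$ and the rule for ties, the same assignment of positions sorts these components. Hence $G(\bm{x}')=\tau^{V}G(\bm{x})$. By \eqref{E-top} and $\bm{x}'\geq\tau\bm{x}$, we have $F(\bm{x}')\geq\tau^{T(r)}F(\bm{x})$. Therefore
$$
f(\bm{x})\geq f(\bm{x}')\geq\tau^{T(r)-V}f(\bm{x}).
$$
This proves the claim, and so $|S|\leq\sigma(r)$.

In Step~1, choose $\underline{y}_{s}=y_{s}$ for $s\in S$. Then $\underline{y}_{s}\leq y_{s}$ for every row, with equality exactly when $s$ is in $S$ or is not loose. In particular, equality holds in all positions of positive weight.

Let $s$ occupy such a position, and let $s'$ come later in the same matrix. Then $\underline{y}_{s'}\leq y_{s'}\leq y_{s}=\underline{y}_{s}$. If equality holds throughout, each of the two rows is loose exactly when it belongs to $S$, so the two rules for ties agree. Thus $s$ precedes $s'$ in Step~2, and our assignment is one of the placements in Step~3.

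For this placement $\bm{y}\leq\overline{\bm{y}}$, whence $\bm{x}\leq\ux\leq\bm{h}$ and $\bm{A}\ux\leq\overline{\bm{y}}$ by \eqref{E-res}. If $v_{ti}>0$, every row $s$ of $\bm{A}_{t}$ in position $i$ or later has $\overline{y}_{s}\leq(\bm{A}_{t}\bm{x})_{[i]}$. Hence $(\bm{A}_{t}\ux)_{[i]}\leq(\bm{A}_{t}\bm{x})_{[i]}$. We obtain $G(\ux)\leq G(\bm{x})$ and $F(\ux)\geq F(\bm{x})$. Optimality of $\bm{x}$ forces both to be equalities, which gives (c).

\emph{Construction of the list.} Let $\Gamma$ consist of all products of at most four factors taken from the nonzero entries of the matrices and bounds and their inverses. Then $|\Gamma|=N^{O(1)}$. For each choice of $J$ and $S$ in Step~1, regard the at most $\lambda$ free values as the coordinates of a point, and list patterns by Lemma~\ref{L-cells}.

A pattern identifies each $\underline{y}_{s}$ with a term and fixes the order in Step~2. Consider each of the $\Omega$ placements for this order. With the placement held fixed, every component of $\ux$, $\bm{A}_{t}\ux$ and $\bm{B}_{t}\ux$ is built from terms by maxima and minima. The pattern therefore identifies it with a single term on the whole cell, and identifies $f(\ux)$ with a monomial. Record the resulting family of vectors $\ux$ if the pattern gives $\ux\geq\bm{g}$ and the monomial is balanced.

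A recorded family has the form \eqref{E-family} and consists of feasible vectors. The function $f$ is constant on it, and its value is found at the known point of the cell. Now take any feasible upper vector of value $\Delta$, with its own pattern and placement. The whole family is then feasible, so this vector maximizes the monomial on the cell. By Lemma~\ref{L-cells}, the family is recorded. Hence $\Delta$ is the largest recorded value, and the families with this value form the required list. The cost is $\Omega N^{O(\lambda+1)}$.

The same procedure for lower vectors with $|J|\leq\delta$ needs no placements and costs $N^{O(\delta+1)}$. We use it when $\kappa=\delta$, and use upper vectors otherwise.
\end{proof}

\subsection{The converse result}

We now show that every weight system of large width gives a hard problem. This subsection works in $\mathbb{R}_{\max,+}$ and uses ordinary arithmetic notation, so that $f=F-G$.

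\begin{theorem}\label{T-hard}
Given a weight system with $m$ entries and width $\kappa$, an integer $k\geq2$ with $53k^{2}\leq\kappa$, and a graph with at most $m$ vertices, one can construct in polynomial time an instance of \eqref{P-main} with these weights and a number $\theta$ such that $\Delta\geq\theta$ if and only if the graph has a $k$-clique. All entries are finite rational numbers. If $\sum u_{ti}=\sum v_{ti}$, the bounds $\bm{g}$ and $\bm{h}$ can be omitted.
\end{theorem}

\begin{proof}
The function $F$ will reward the selection of one edge for each pair of clique vertices, and $G$ will penalize inconsistent selections. Selecting edges and checking them by complementary numbers, as in Case~1 below, is a standard scheme \cite{FHRV}. The work lies in realizing it with prescribed weights.

\emph{Columns.} Assume that the graph has an edge, and number its vertices within $\{1,\ldots,m\}$. Call $e=1,\ldots,k$ \emph{slots}. For each of the $L=\binom{k}{2}$ pairs $\ell$ of slots, create a set $J_{\ell}$ of columns, one for each assignment of two adjacent vertices to these two slots. A $k$-clique exists exactly when one can select a column from each $J_{\ell}$ so that the assignments are consistent.

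Add a column $0$, and call the entry of a row in this column its \emph{base}. All entries of a row with base $\beta$ will lie in $[\beta,\beta+H]$, where $H>0$ is chosen below. Entries not specified are equal to the base. The bounds are $x_{0}=0$ and $-H\leq x_{j}\leq0$. The value of a row at a feasible vector thus lies in $[\beta,\beta+H]$.

If the two total weights are equal, any real vector can be shifted to have $\max_{j}x_{j}=0$ without changing $f$. Raising its coordinates to their lower bounds then changes no row value. This proves the last assertion.

For feasible $\bm{x}$, select $j_{\ell}\in J_{\ell}$ with the largest coordinate, and put $\varepsilon_{\ell}=-x_{j_{\ell}}\in[0,H]$. A \emph{clique vector} equals $0$ in column $0$ and on a consistent selection, and equals $-H$ elsewhere.

\emph{The matrices $\bm{B}_{t}$.} Split each $u_{t}$ into intervals by repeatedly removing the longest prefix of largest mean weight, as in isotonic regression \cite{Ayer}. The means of successive intervals strictly decrease. Each suffix of an interval has mean at least that of the interval.

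List the intervals of all the $u_{t}$ by nonincreasing mean, and number their positions $1,2,\ldots$ in this order. Let $\mu_{i}$ be the mean of the interval containing position $i$, with $\mu_{i}=0$ beyond the end. The intervals contained in the first $2L$ positions form a cut $r$ with $|r|\leq2L$. Since $\delta>2L$, the number $\rho=T(r)/(2L)$ is positive.

Every other interval has at least half of its positions numbered above $L$, so $T(r)\leq2\sum_{i>L}\mu_{i}$. Label the positions cyclically by the $L$ pairs of slots. The sum of the $\mu_{i}$ with any one label is at least
$$
\mu_{L}+\mu_{2L}+\cdots\geq\frac{1}{L}\sum_{i>L}\mu_{i}\geq\rho.
$$

For a position with label $\ell$ in the $i$th interval, create a row with base $\beta=-iH$ and entries $\beta+H$ on $J_{\ell}$. Its value is $\beta+H-\varepsilon_{\ell}$. Ranking the rows only permutes them within intervals.

Consider an interval with weights $w_{1},\ldots,w_{z}$ and mean $\mu$. Sort the numbers $\varepsilon_{\ell}$ of its rows as $\eta_{1}\leq\cdots\leq\eta_{z}$, and put $\eta_{0}=0$. Then
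$$
\sum_{i}w_{i}\eta_{i}=\sum_{i}(\eta_{i}-\eta_{i-1})(w_{i}+\cdots+w_{z})\geq\mu\sum_{i}\eta_{i}.
$$
Summing over the intervals gives
\begin{equation}\label{E-F}
F(\bm{x})\leq F_{0}-\rho\sum_{\ell}\varepsilon_{\ell},
\end{equation}
where $F_{0}$ is the value of $F$ when all $\varepsilon_{\ell}$ vanish, and in particular at a clique vector.

Since $\lambda+\log_{m}\Omega\geq53k^{2}$, one of the following two cases applies. In each we construct the $\bm{A}_{t}$ so that $G$ takes a known value $G_{0}$ at clique vectors, and we put $\theta=F_{0}-G_{0}$. It then remains to show that $f(\bm{x})\geq\theta$ makes the columns $j_{\ell}$ consistent.

\medskip
\emph{Case 1: $\lambda\geq5k^{2}$.} Here $\sigma(r)\geq5k^{2}-2L\geq8L+2k$. Among positive weights with sum at most $T(r)$, at most $8L$ exceed $T(r)/(8L)=\rho/4$. We can therefore give each slot two positions of its own, with weights $v$ and $v'$ in $[1,\rho/4]$.

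Put $H=m$, and give row $i$ of each $\bm{A}_{t}$ the base $-iH$, which fixes the order of the rows. In each column that assigns vertex $\chi$ to a slot, let the two rows of that slot exceed their bases by $\chi/v$ and $(m-\chi)/v'$. At a clique vector, the weighted excesses of these two rows add up to $m$. So $G_{0}$ is the weighted sum of the bases plus $km$.

For feasible $\bm{x}$, let $\chi_{e}^{+}$ and $\chi_{e}^{-}$ be the largest and smallest vertices assigned to slot $e$ by the columns $j_{\ell}$. The weighted excesses of its two rows add up to at least
$$
\chi_{e}^{+}+(m-\chi_{e}^{-})-\frac{\rho}{2}\sum_{\ell\ni e}\varepsilon_{\ell}.
$$
Each pair contains two slots. Together with \eqref{E-F}, this yields $f(\bm{x})\leq\theta-\sum_{e}(\chi_{e}^{+}-\chi_{e}^{-})$, as required.

\medskip
\emph{Case 2: $\log_{m}\Omega\geq48k^{2}$.} We encode a vertex by the choice of rows that occupy positions of zero weight. We first share these positions among the slots.

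\emph{Allocation of positions.} Number the positions of each $v_{t}$ from the end, and call these numbers \emph{heights}. Ignore runs with $d=0$. Any other run occupies heights $d+1,\ldots,d+z$. The position at height $d$, its \emph{foot}, has positive weight. Give the position at height $d+i$ the \emph{score} $\log_{m}(1+d/i)\leq1$. The scores of a run add up to $\log_{m}\binom{z+d}{z}$, so the total score is $\log_{m}\Omega$.

Within each $v_{t}$, group the runs by $b=\lfloor\log_{2}d\rfloor$. The \emph{pool} of a group is the set of positions with heights in $(2^{b-1},2^{b}]$. It has more than $d/4$ positions for every run of the group.

Suppose that $b<b'<b''<b'''$ index nonempty groups of the same $v_{t}$. The runs of group $b$ lie below the feet of group $b'$, and hence below height $2^{b'+1}\leq2^{b'''-1}$. So they lie below the pool of group $b'''$. Retain every third nonempty group in each $v_{t}$, choosing the best of the three offsets. The retained groups, with their pools, occupy disjoint ranges of heights, and their total score is at least $16k^{2}$.

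If a retained pool has at least $k$ positions, give each slot an equal share of it, rounded down. Treat each position in the runs of this group as a separate item. If the pool has fewer than $k$ positions, treat the whole group with its pool as one item. Such an item has score less than $8k$. Indeed, its feet have heights below $4k$, so its highest run has score at most $d<4k$, and its other runs contain fewer than $4k$ positions.

Let the slots take items one slot after another, each stopping when its score reaches $8k$. Each takes less than $16k$, so there are enough items. The positions that a slot receives from one group and its pool form a \emph{register}. If a register has $d'$ pool positions, then $d'\geq d/(8k)$ for every run of its group.

\emph{Encoding of vertices.} Let $V$ be the sum of all $v_{ti}$, let $M$ be the least integer with $(M-1)\rho>V$, and put $H=M^{m}$. Give a position the \emph{level} $M^{i}$, where $i$ counts the feet of retained runs strictly below it in the same $v_{t}$. The level is constant on each retained pool. The runs of its group have distinct higher levels.

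Associate one row with each position. A \emph{state} of a slot redistributes, within each of its registers, the levels of the positions among the rows. If a register has $d'$ pool positions and $z'$ positions from a given run, its number of redistributions is a multinomial coefficient, which is at least
$$
\prod_{\text{runs}}\binom{d'+z'}{z'}
=\prod_{\text{runs}}\prod_{i=1}^{z'}\Bigl(1+\frac{d'}{i}\Bigr)
\geq\prod_{\text{runs}}\prod_{i=1}^{z'}\Bigl(1+\frac{d}{i}\Bigr)^{1/(8k)}.
$$
The last step is Bernoulli's inequality. The scores within a run decrease with $i$, and each slot has score at least $8k$. Hence each slot has at least $m$ states. Identify the first $m$ of them, in lexicographic order, with the numbers $1,\ldots,m$.

A row outside the registers has all entries equal to the level of its position. A row in a register has the level of the pool as its base. In a column that assigns $\chi$ to the slot of this register, its entry is the level it receives in state $\chi$. At a clique vector, the row values of each $\bm{A}_{t}$ are a permutation of the levels. So $G_{0}$ is the weighted sum of the levels.

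\emph{Verification.} Let $\bm{x}$ be feasible, and put $\varepsilon=\max_{\ell}\varepsilon_{\ell}$. For each slot, choose one of the states assigned to it by the columns $j_{\ell}$. Match the rows with the positions according to the levels in these states. A row matched with a position in a retained run has value at least its level minus $\varepsilon$. Any other row has value at least its level. All row values are positive.

Consider a position of positive weight and level $\Lambda$. Every position above it that belongs to a retained run has level at least $M\Lambda$. If $\varepsilon\leq(M-1)\Lambda$, all rows matched with this position or a higher one have values at least $\Lambda$. Then the ranked component in this position is at least $\Lambda$. Otherwise, that component is positive and so exceeds $\Lambda-\varepsilon/(M-1)$. Consequently,
$$
G(\bm{x})\geq G_{0}-\frac{V\varepsilon}{M-1}.
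$$
By \eqref{E-F} and the choice of $M$, we get $f(\bm{x})<\theta$ whenever $\varepsilon>0$.

Now let $\varepsilon=0$, so that every ranked component is at least the level of its position. Suppose that the columns $j_{\ell}$ assign a second state to some slot. Two states permute the same levels. Hence the second state gives some row a level $\Lambda$ above its matched level, and $\Lambda$ is the level of a retained run. This row has value at least $\Lambda$, in addition to all the rows matched with positions above the foot of that run. The ranked component at the foot is then at least $\Lambda$, whereas its level is $\Lambda/M$. The foot has positive weight, so $G(\bm{x})>G_{0}$ and $f(\bm{x})<\theta$.

All numbers in the construction have polynomial bit length, and sums of scores are compared by comparing rational products. The construction thus takes polynomial time.
\end{proof}

Below, $\mathrm{FPT}\neq\mathrm{W}[1]$ stands for the usual hypothesis that $k$-cliques in graphs with $\nu$ vertices cannot be detected in time $\phi(k)\nu^{O(1)}$ for any function $\phi$.

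\begin{corollary}\label{C-dich}
Consider a sequence of weight systems whose $\nu$th member has at least $\nu$ entries, is computable in time $\nu^{O(1)}$, and has width $\kappa_{\nu}$. Restrict problem \eqref{P-main} to these weights and rational data.
\begin{enumerate}
\item If $\kappa_{\nu}$ is bounded, the problem is completely solved in polynomial time.
\item If $\kappa_{\nu}\to\infty$, then $\Delta$ is not computable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item If $\kappa_{\nu}\geq\nu^{c}$ for some $c>0$ and all large $\nu$, computing $\Delta$ is NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{T-main}. Given $k$ and a graph with $\nu_{0}$ vertices, find the least $\nu\geq\nu_{0}$ with $\kappa_{\nu}\geq53k^{2}$, and apply Theorem~\ref{T-hard}. In the second case $\nu\leq\max\{\nu_{0},\phi(k)\}$ for some function $\phi$. In the third case $\phi$ can be taken polynomial.
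\end{proof}

The corollary does not address sequences whose widths oscillate, although Theorem~\ref{T-hard} applies to each of their members.

The linear exponent in Theorem~\ref{T-main} cannot be improved in general. Let $\bm{B}$ have entries $0$ at equal or adjacent vertices of a graph, and $-\infty$ elsewhere. The function $(\bm{B}\bm{x})_{[n]}-x_{[k+1]}$ has width at most $k+1$. Its maximum on $[0,1]^{n}$ equals $1$ exactly when the graph has a dominating set of size at most $k$. Under the Exponential Time Hypothesis, this cannot be decided in time $n^{o(k)}$ \cite{CHKX}.

\subsection{Particular cases}

The following widths are read off from the definition.
\begin{enumerate}
\item A product of $R$ objective functions of the form \eqref{P-old} has $\delta=\lambda=\kappa=R$.
\item Let $F$ be arbitrary, and let $G$ have a single weight vector, supported on its first $j$ and last $j$ positions. Then $\lambda\leq2j$ and $\Omega\leq m^{3j}$, so $\kappa\leq5j$.
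\item Let $u=(l-j,0,\ldots,0,j)$ and $v=(1,\ldots,1)$ have length $l$, where $1\leq j<l$. Then $\delta=l$, $\Omega=1$ and $\kappa=\lambda=j+1$. The problem is polynomial for fixed $j$ and NP-hard for $j=\lfloor l/2\rfloor$, although the same positions have nonzero weight in both cases.
\end{enumerate}

We return to tropical notation. When $G$ involves only a smallest component, description (c) takes a closed form. The underlying bound for isotone homogeneous functions is familiar from \cite{RS}, and we give the short direct proof.

\begin{corollary}\label{C-min}
Let $\bm{A}$ and $\bm{p}$ have no zero entries, and let $F$ have total weight $W\geq1$. Denote by $\bm{x}^{(s)}$ the vector with components $a_{sj}^{-1}p_{s}$. The maximum of $F(\bm{x})((\bm{A}\bm{x})^{-}\bm{p})^{W}$ over regular vectors is $\Delta=\bigoplus_{s}F(\bm{x}^{(s)})$. It is attained exactly when $\bm{x}\leq\alpha\bm{x}^{(s)}$ and $F(\bm{x})=\alpha^{W}\Delta$ for some $s$ and $\alpha>\mathbb{0}$.
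\end{corollary}

\begin{proof}
The inequality $\bm{x}\leq\alpha\bm{x}^{(s)}$ is equivalent to $\alpha^{-1}\leq(\bm{A}\bm{x})_{s}^{-1}p_{s}$. The objective is therefore the largest value of $\alpha^{-W}F(\bm{x})$ over the pairs $(s,\alpha)$ that satisfy it. Each such value is at most $F(\bm{x}^{(s)})$, with equality for $\bm{x}=\alpha\bm{x}^{(s)}$.
\end{proof}

For $F(\bm{x})=\bm{q}^{-}\bm{B}\bm{x}$ we obtain $\Delta=\bm{q}^{-}\bm{B}\bm{A}^{-}\bm{p}$. The condition $F(\bm{x})=\alpha\Delta$ then says that $x_{k}=\alpha a_{sk}^{-1}p_{s}$ for some column $\bm{b}_{k}$ of $\bm{B}$ with $\bm{q}^{-}\bm{b}_{k}a_{sk}^{-1}p_{s}=\Delta$. This is \cite[Theorem~3]{K16}.

\subsection{Extension to other constraints}\label{S-ext}

\begin{corollary}\label{C-ext}
Add the constraint $\bm{C}\bm{x}\leq\bm{x}$ to problem \eqref{P-main}, omit any of the bounds, and require $\bm{x}$ to be regular. In $N^{O(\kappa+1)}$ operations one can decide whether the problem is infeasible or unbounded, and otherwise find its maximum and describe all its solutions.
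\end{corollary}

\begin{proof}
By Lemma~\ref{L-star}, we may assume that $\mathrm{Tr}(\bm{C})\leq\mathbb{1}$. Suppose first that all bounds are present. The feasible vectors are then exactly
$$
\bm{x}=\bm{C}^{\ast}\bm{z},\qquad\bm{g}\leq\bm{z}\leq(\bm{h}^{-}\bm{C}^{\ast})^{-}.
$$
Indeed, all these vectors are feasible, and a feasible $\bm{x}$ is obtained from $\bm{z}=\bm{x}$. If the bounds on $\bm{z}$ are consistent, Theorem~\ref{T-main} applies to the row regular matrices $\bm{A}_{t}\bm{C}^{\ast}$ and $\bm{B}_{t}\bm{C}^{\ast}$, with the same weights.

In general, extend $\mathbb{X}$ to the semifield with nonzero elements $\omega^{i}\gamma$, where $i$ is an integer and $\gamma\in\mathbb{X}\setminus\{\mathbb{0}\}$, ordered first by $i$ and then by $\gamma$. Replace the missing lower and upper bounds by $\omega^{-1}$ and $\omega$. Every originally feasible vector remains feasible. If the new problem is feasible, solve it as above, and let $\omega^{i}\gamma$ be its maximum.

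Checking the feasibility of a maximizer and evaluating $f$ there involves finitely many inequalities. They remain valid when $\omega$ is replaced by any sufficiently large $\beta\in\mathbb{X}$. So the original problem is feasible and takes the values $\beta^{i}\gamma$. Its values are at most $\omega^{i}\gamma$, which forces $i\geq0$. If $i>0$, the problem is unbounded. If $i=0$, its maximum is $\gamma$, and its solutions are those solutions of the new problem whose components lie in $\mathbb{X}$.
\end{proof}

\section{Application to project scheduling}\label{S-Ap}

\subsection{Representation and solution of problems}

In $\mathbb{R}_{\max,+}$, the relations \eqref{E-project} read $\bm{y}=\bm{A}\bm{x}$, $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}\leq\bm{h}$. We assume that $\bm{A}$ is row regular.

\begin{lemma}
All optimal schedules for either of the first two criteria in \eqref{E-criteria} can be described in $n^{O(j)}$ operations. For the expected span over $R$ scenarios with rational probabilities, $(nR)^{O(R)}$ operations suffice. Maximizing the third criterion in \eqref{E-criteria}, or the first with $n=4j$, is NP-hard even when $\bm{y}=\bm{A}\bm{x}$ is the only constraint.
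\end{lemma}

\begin{proof}
The first two criteria have $\delta\leq j$, and the expected span has $\delta\leq R$. So Corollary~\ref{C-ext} applies.

For hardness, take an instance from Theorem~\ref{T-hard} with one matrix $\bm{B}_{1}$ and one matrix $\bm{A}_{1}$. Add a constant to all entries of $\bm{B}_{1}$ so that they exceed all entries of $\bm{A}_{1}$, and stack the two matrices into $\bm{A}$. Up to a constant, $f$ becomes the sum of the ranked components of $\bm{y}=\bm{A}\bm{x}$ with signed weights $(u,-v)$. The number of columns depends only on the graph and $k$. We can therefore take $j$ large enough and repeat columns to make $\bm{A}$ square.

The third criterion with $n=2j$ arises from $u=(2j-1,\ldots,3,1)$ and $v=(1,3,\ldots,2j-1)$. Here $T(r)=(j-r)^{2}$ and $\sigma(r)=j-r$, so $\kappa=j$. The first criterion with $n=4j$ arises from vectors of length $2j$ whose only nonzero entries are $u_{j}=v_{j+1}=1$. Here $\delta=j$ and $\Omega=\binom{2j}{j}$, so $\kappa\geq j/\log_{2}(4j)$. In both cases the two total weights are equal, and the reduction in Corollary~\ref{C-dich} gives the result.
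\end{proof}

\subsection{Numerical examples}

Take the start-finish matrix used in \cite{K16}, with no other constraints:
$$
\bm{A}=\begin{pmatrix}4&1&1\\2&2&0\\0&1&3\end{pmatrix},\qquad
\bm{A}\bm{A}^{-}=\begin{pmatrix}0&2&4\\1&0&2\\2&3&0\end{pmatrix}.
$$
The solutions below are given up to a common shift of all start times.

First we maximize the gap $y_{[2]}-y_{[3]}$ between the two earliest finish times. The middle components of the columns of $\bm{A}\bm{A}^{-}$ are $1$, $2$ and $2$. By Corollary~\ref{C-min}, $\Delta=2$, and the solutions form the two families
$$
x_{1}=-2,\quad x_{2}\leq-2,\quad-1\leq x_{3}\leq0;
\qquad\quad
x_{1}=0,\quad x_{2}\leq-1,\quad x_{3}\leq-3.
$$
Only the second family also maximizes the span.

Next we maximize the gap $y_{[1]}-y_{[2]}$ between the two latest finish times. Here $\delta=1$, and the lower vectors correspond to the columns of $\bm{A}$, which give the gaps $2$, $1$ and $2$. Hence $\Delta=2$. Condition (b) requires $y_{2},y_{3}\leq2$ when $x_{1}=0$, and $y_{1},y_{2}\leq1$ when $x_{3}=0$. The solutions are therefore
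$$
x_{1}=0,\quad x_{2}\leq0,\quad x_{3}\leq-1;
\qquad\quad
x_{1}\leq-3,\quad x_{2}\leq-1,\quad x_{3}=0.
$$

\end{document}
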